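# Realization of steady-state characteristics by input-output Hamiltonian systems with dissipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a nonlinear input-output Hamiltonian system with dissipation, the role of the dc-gain is played by the characteristic: the curve of input-output values of all steady states, stable or not. This paper studies which curves occur. The systems are single-input single-output, coercive and regular, and the curves are connected, linear at infinity, and have nondegenerate folds. First it is shown that a curve without self-intersections has a realization with $n$ states if and only if its tangent angle stays strictly between $0$ and $n\pi$. The realization can be taken to be a chain of nonlinear springs. Next, for output mappings without critical points and under a gain condition at infinity, such curves are shown to determine the cohomology of all sublevel sets of the Hamiltonian of a network. Finally it is proved that realizability becomes algorithmically undecidable when self-intersections are allowed. Every Diophantine equation is encoded by a curve that has a realization with nine states if the equation is solvable, and no realization of any order otherwise.

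## I. Characteristics of input-output Hamiltonian systems with dissipation

Consider a smooth single-input single-output system
$$
\dot x=[J(x)-R(x)]\big(\nabla H(x)-\nabla C(x)\,u\big),\qquad y=C(x),\qquad x\in\mathbb R^n, \tag{1}
$$
with $J=-J^T$ and $R=R^T\ge0$. These *input-output Hamiltonian systems with dissipation* (IOHD systems) were studied by van der Schaft [1] as a nonlinear state space form of negative imaginary [2] and counterclockwise [3] systems. The *steady states* of (1) are the points of
$$
E=\{(x,u):\nabla H(x)=u\,\nabla C(x)\}.
$$
They are equilibria, and they are the only equilibria if $J-R$ is invertible.

In the linear case with $H=\frac12x^TQx$, $Q>0$, the steady states project onto the line $y=CQ^{-1}C^Tu$. Every positive dc-gain occurs, and the dc-gains decide whether the Hamiltonian of a positive feedback interconnection has a minimum [1], [2]. In the nonlinear case the line becomes a curve. Such curves are used to analyze multistability [4]. They can fold, and elastic structures with self-intersecting force-displacement curves have been built [5]. This leads to the zero-frequency realization problem: *which curves occur, and how many states do they need?*

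**Definition 1.1.** The system (1) is *coercive* if $H(x)-uC(x)\to\infty$ as $|x|\to\infty$, for each $u$. It is *regular* if $[\,Q\;\;\nabla C\,]$ has rank $n$ on $E$, where $Q=\nabla^2H-u\nabla^2C$.

Coercivity replaces the condition $Q>0$ of the linear theory. For invertible $J-R$, regularity says that no linearization has an uncontrollable eigenvalue at zero. It makes $E$ a one-dimensional manifold, with tangent vectors given by
$$
Qx'=\nabla C\,u',\qquad y'=\nabla C^Tx'. \tag{2}
$$
If $u'=y'=0$, then $x'$ is orthogonal to all columns of $[\,Q\;\;\nabla C\,]$, so $x'=0$. Hence $(C,u):E\to\mathbb R^2$ is an immersion, which we call the *characteristic*.

**Definition 1.2.** A *curve* is a smooth immersion $\gamma=(y,u):\mathbb R\to\mathbb R^2$ such that

1. $y(\xi)\to\pm\infty$ as $\xi\to\pm\infty$, and $u=\kappa y$ for large $|\xi|$, with a constant $\kappa>0$;
2. $y''\neq0$ at each *fold*, that is, at each point where $y'=0$.

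It is *simple* if it is injective. A *realization* of $\gamma$ is a coercive regular system (1) whose characteristic is $\gamma$, up to a diffeomorphism $E\cong\mathbb R$.

Draw $y$ horizontally and $u$ vertically. The *tangent angle* $\psi$ is the continuous function defined by
$$
(y',u')=|\gamma'|(\sin\psi,\cos\psi),\qquad 0<\psi<\pi/2\ \text{ for }\xi\ll0 .
$$
It is thus measured clockwise from the vertical. Away from the folds put $\mu=\lfloor\psi/\pi\rfloor$. The *energy* along $\gamma$ is $z=\int u\,dy$, normalized by $z=\frac12\kappa y^2$ for $\xi\ll0$. Since $dH=u\,dy$ on $E$, we may assume that $H=z$ on $E$.

The following is a version of the classical rule for the exchange of stability at folds; see [6].

**Proposition 1.3.** *In any realization and away from the folds, the restriction of $Q$ to $\ker\nabla C^T$ is nondegenerate and has $\mu$ negative eigenvalues. Consequently, a realization with $n$ states requires $0<\psi<n\pi$.*

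*Proof.* By (2), the symmetric matrix
$$
M=\begin{bmatrix}Q&-\nabla C\\-\nabla C^T&0\end{bmatrix}
$$
maps $v=(x',u')$ to $(0,-y')$. Its kernel is tangent to $E$. Hence $M$ is singular exactly at the folds, where the kernel is spanned by $v$. Differentiation at a fold gives
$$
v^TM'v=-u'y''=-|\gamma'|^2\psi'\ne0 .
$$
So the number of negative eigenvalues of $M$ changes exactly as $\mu$ does.

Away from the folds $\nabla C\neq0$. There the restriction of $Q$ is nondegenerate and has one negative eigenvalue fewer than $M$. For $u\ll0$ the only steady state is the minimizer of $H-uC$, so that $Q\ge0$, while $\mu=0$. This proves the first claim. Thus $0\le\mu\le n-1$. Since $\psi$ crosses multiples of $\pi$ transversally, the second claim follows. ∎

In symplectic terms, $H-uC$ is a generating family for $\gamma$, and much is known when no lower bound on the energy is required. Simple curves have generating families that are quadratic at infinity [7], in general with an indefinite form. For closed curves, a generating family that is linear at infinity exists if and only if the front has a graded normal ruling [8], [9], which is a finite combinatorial test. A recent classification up to stabilization is given in [10]. These results allow negative squares to be added to the energy, and this destroys every stable steady state. They therefore do not answer the question for coercive systems.

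The main results are Theorem 2.1, which solves the problem for simple curves, and Theorem 4.1, which shows that no finite test exists for general curves. Section III gives the consequences of simplicity for networks.

## II. Realization of simple characteristics

**Theorem 2.1.** *A simple curve has a realization with $n$ states if and only if*
$$
0<\psi(\xi)<n\pi\qquad\text{for all }\xi. \tag{3}
$$
*In that case it has a realization of the form*
$$
H(q)=\sum_{i=1}^{n-1}h_i(q_i,q_{i+1})+P(q_n),\qquad C(q)=q_1,\qquad \frac{\partial^2h_i}{\partial q_i\partial q_{i+1}}<0 . \tag{4}
$$
*In particular, a simple curve is realizable if and only if $\psi>0$, and its minimal order is then $1+\max\mu$.*

*Proof.* Necessity is Proposition 1.3. We prove sufficiency by induction on $n$, with the additional conclusion that $H(q)\ge c|q|^2-c'$ for some constants $c>0$ and $c'$. Condition 2 of Definition 1.2 is not needed for this direction, and we drop it during the induction.

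For $n=1$ the curve is a graph $u=P'(y)$, and we take $H=P$. Now let $n\ge2$.

*Extraction of a spring.* Since $\gamma$ is simple, the theorem of turning tangents shows that $\psi$ has the same value $\psi_\infty$ at both ends. Put $k=\cot(\psi_\infty/n)$, so that $k>\cot\psi_\infty=\kappa$. By (3) the function $\cot(\psi/n)$ is smooth along $\gamma$. As $\gamma$ is a proper embedding, this function extends to a smooth function $\sigma(y,u)$ on the plane that equals $k$ outside a compact set.

Define $U(y,q)$ by
$$
\partial_yU=\sigma(y,U),\qquad U=k(y-q)\ \text{ for }y\ll0 .
$$
The variational equation gives $\partial_qU<0$. The difference $U-k(y-q)$ is bounded, and it vanishes for large $|q|$. Hence $u=U(y,q)$ can be solved smoothly for $q$ on the whole plane. Set
$$
h(y,q)=\tfrac k2(y-q)^2+\int_{-\infty}^y\big[U(\eta,q)-k(\eta-q)\big]\,d\eta .
$$
The integral vanishes for large $|q|$ and is $O(1+|y|)$ otherwise. Therefore
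$$
h(y,q)\ge\tfrac k4(y-q)^2-\text{const}. \tag{5}
$$

The equations
$$
u=\partial_yh(y,q),\qquad p=-\partial_qh(y,q) \tag{6}
$$
define a mapping $\Phi(y,u)=(q,p)$. It is injective because $\partial_yp=-\partial_qU>0$ for fixed $q$. It preserves area and orientation because $dh=u\,dy-p\,dq$.

*The remaining curve.* The curve $\tilde\gamma=\Phi\circ\gamma$ is simple. At its ends $q=(1-\kappa/k)y$ and $p=\kappa y$, so it satisfies condition 1 of Definition 1.2.

At $\gamma(\xi)$ the vector $(1,\sigma)$ has angle $\psi/n$. It is mapped by $D\Phi$ to $(0,\partial_yp)$, which has angle $0$. An orientation preserving linear map acts on angles by an increasing homeomorphism of $\mathbb R$ that commutes with translation by $\pi$. Let $\Theta_\xi$ be this homeomorphism for $D\Phi(\gamma(\xi))$, normalized by $\Theta_\xi(\psi/n)=0$.

Then $\tilde\psi=\Theta_\xi(\psi)$ is a continuous angle for $\tilde\gamma'$, and it lies in $(0,\pi)$ for $\xi\ll0$. So it is the tangent angle of $\tilde\gamma$. From $0<\psi-\psi/n<(n-1)\pi$ we obtain
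$$
0<\tilde\psi<(n-1)\pi .
$$

*Reconnection.* By induction, $\tilde\gamma$ is realized by a chain $\tilde H(q,w)$ with $n-1$ states and output $q$. Put
$$
H(y,q,w)=h(y,q)+\tilde H(q,w),
$$
with output $y$. Its steady state equations are (6) together with $\partial_q\tilde H=p$ and $\partial_w\tilde H=0$. Hence its characteristic is $\Phi^{-1}\circ\tilde\gamma=\gamma$.

Since $D\Phi$ is invertible, the linearized steady state equations have a one-dimensional solution space. This is regularity. The quadratic lower bound follows from (5) and the bound for $\tilde H$, and it implies coercivity. ∎

**Example 2.2.** A graph over the $y$-axis needs one state, even if it is not monotone. A snap-back curve, whose tangent turns clockwise past the downward vertical and then returns, needs two. Each further half turn of a clockwise double spiral costs exactly one more state. A curve that turns counterclockwise through its first fold has no realization.

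**Remark 2.3.** The structure matrices are free. With $J=0$ and $R=I$, the realization (4) is a cooperative gradient system. Alternatively, (4) is the potential energy of $n$ damped masses in a row, with a collocated force actuator and position sensor at the first mass.

The description (6) of a twist map is classical. The closest earlier result is due to Fiedler and Rocha [11]. Under a nonnegativity condition on the indices, they realize the *permutation* in which a simple curve meets one line by a scalar boundary value problem. Theorem 2.1 realizes the whole curve exactly, and with the least possible number of states.

## III. Networks of systems with simple characteristics

Interconnect realizations of curves $\gamma_1,\dots,\gamma_\nu$ by $u=\mathcal Ay$, with $\mathcal A=\mathcal A^T$. By [1], the result is an IOHD system with Hamiltonian
$$
H_{\rm int}=\sum_iH_i(x_i)-\tfrac12\sum_{i,j}\mathcal A_{ij}C_i(x_i)C_j(x_j). \tag{7}
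$$
Its critical points correspond to the tuples of points on the curves that satisfy $u=\mathcal Ay$. Their energies are $\sum_iz_i-\frac12y^T\mathcal Ay$.

Away from folds, (2) shows that $x_i'$ is $Q_i$-orthogonal to $\ker\nabla C_i^T$. By Proposition 1.3, the Hessian of (7) therefore has
$$
\sum_i\mu_i+n_-\big(\operatorname{diag}(u_i'/y_i')-\mathcal A\big)
$$
negative eigenvalues, where $n_-$ counts negative eigenvalues. For two linear systems this gives the dc loop gain test of [1], [2].

In a multistable network one also wants to know how much energy is needed to leave a stable steady state. This involves the Hamiltonians far from their steady states. For simple curves it is nevertheless determined by the characteristics.

**Theorem 3.1.** *Let the curves $\gamma_i$ be simple, with slopes $\kappa_i$ at infinity satisfying $\operatorname{diag}(\kappa_i)-\mathcal A>0$. Consider realizations in which each $\nabla C_i$ vanishes nowhere. Then the Čech cohomology over $\mathbb Z_2$ of the sets $\{H_{\rm int}\le c\}$, together with the maps induced by inclusion, does not depend on the choice of these realizations.*

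*If (7) has finitely many critical points, with distinct energies, then the same holds for the least level at which a given local minimum is connected to a state of lower energy.*

This is an application of the uniqueness principle for generating families of Viterbo and Théret [12], [13]. To avoid conditions on $H_i$ at infinity we use its sheaf-theoretic form; compare [15]. We need the following result [14, Thm. 3.7, Props. 3.2 and A.6].

> A Hamiltonian isotopy of the $(y,u)$-plane with compactly supported Hamiltonian lifts to a homogeneous isotopy of the nonzero covectors of the $(y,z)$-plane. There is an autoequivalence $\mathcal K$ of the derived category of sheaves on the $(y,z)$-plane that moves microsupports by this lift and changes nothing for large $|y|$.

*Proof.* Consider one subsystem and omit its index. Let $Z=\{(x,z):H(x)\le z\}$. The mapping $\rho(x,z)=(C(x),z)$ is proper on $Z$. Put $F=R\rho_*(\mathbb Z_2)_Z$.

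Since $\nabla C\ne0$, the estimate for proper direct images [14, Thm. 1.5] shows that every nonzero covector in the microsupport of $F$ is a positive multiple of $dz-u(\xi)\,dy$, based at $(y(\xi),z(\xi))$ for some $\xi$. For $y\ll0$, the function $H$ has a single critical point on $C^{-1}(y)$, a nondegenerate minimum. On such a vertical line, $F$ is therefore the constant sheaf on $\{z\ge\frac12\kappa y^2\}$.

A simple curve is isotopic, with compact support, to the line $u=\kappa y$. By adding a bump far out on one end we can keep the signed area constant during the isotopy. The isotopy is then induced by a compactly supported Hamiltonian, and it ends at a graph $u=\varphi'(y)$, where $\varphi=\frac12\kappa y^2$ for $y\ll0$.

The microsupport of $\mathcal KF$ is thus contained in the zero section and the conormal bundle of $z=\varphi(y)$. By [14, Cor. 1.6], $\mathcal KF$ is a pullback under $z-\varphi(y)$. Restricting to $y\ll0$ identifies it as the constant sheaf on $\{z\ge\varphi(y)\}$. Hence $F$ depends only on $\gamma$, up to isomorphism.

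Minimizing $H_i$ on the fibers of $C_i$ gives $H_i\ge\frac12\kappa_iC_i^2-\text{const}$. By the gain condition, (7) is then proper and bounded below for all the realizations considered.

Write (7) as $H(x)+K(C(x),\zeta)$, where $\zeta$ collects the states of the other subsystems. The set $\{(x,\zeta,c):H_{\rm int}\le c\}$ is the pullback of $Z$ under
$$
(y,\zeta,c)\mapsto\big(y,\,c-K(y,\zeta)\big).
$$
By proper base change, the direct image of its constant sheaf on the $c$-axis depends only on $F$ and $K$. For fixed $c_0\ll0$, the cohomology of this direct image over $[c_0,c]$ is that of $\{H_{\rm int}\le c\}$, compatibly with restriction. Replacing the subsystems one at a time proves the first claim.

For $a\le c$, the rank of the restriction map in degree zero counts the critical points of energy at most $a$ that are lowest in their component of $\{H_{\rm int}\le c\}$. Letting $a$ pass through a critical value gives the second claim. ∎

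Thus, whatever their orders, the subsystems can be replaced by the minimal chains (4) without changing the steady states or these energy barriers.

## IV. An undecidability result

We now allow self-intersections. The *front* of $\gamma$ is the curve $(y,z)$. It has slope $u$, and it has a cusp at each fold. Its branches between cusps are called *strands*. At a cusp, the value of $\mu$ on the upper strand exceeds that on the lower strand by one.

Call $\gamma$ *generic* if the only other singularities of its front are finitely many transversal double points, and all cusps and double points have different values of $y$. The *diagram* of $\gamma$ is the finite list, from left to right, of births, crossings and deaths of strands, with their positions in the vertical order. Every such list whose strands join into a single curve from left to right comes from a generic curve: draw the front, and let $u$ be its slope.

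**Theorem 4.1.** *From any polynomial equation with integer coefficients one can compute the diagram of a generic curve, with $0<\psi<4\pi$, that has the following properties.*

1. *If the equation has an integer solution, then every generic curve with this diagram has a realization with nine states.*
2. *Otherwise, no such curve has a realization of any order.*

*Consequently, no algorithm decides from its diagram whether a generic curve is realizable.*

The last statement follows from the unsolvability of Hilbert's tenth problem [16].

The proof uses the fact that the sublevel sets of a coercive function can have several components. A component with the homotopy type of a sphere stores an integer homology class. The diagram will force these classes to solve the equation.

### A. Paths of functions

A *path* on $\mathbb R^d$ is a smooth family of functions $f_y$, with $y$ in a compact interval, tending to infinity with $|w|$ uniformly in $y$. We require it to be generic in the sense of Cerf [17]: the functions are Morse with distinct critical values, except for nondegenerate births, deaths and crossings, which occur one at a time. The critical values then trace a diagram.

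**Lemma 4.2.** *If a generic curve has a realization with $n$ states, then its diagram is that of a path on $\mathbb R^n$. If its diagram is that of a path on $\mathbb R^d$, then it has a realization with $d+1$ states.*

*Proof.* Given a realization, put $f_y(x)=H(x)+(y-C(x))^2/2\varepsilon$. Its critical points are the steady states with $y=C(x)+\varepsilon u$, and they are regularly cut out. Its critical values trace the front of $(y+\varepsilon u,u)$. For small $\varepsilon>0$ this curve is generic and has the same diagram as $\gamma$.

Conversely, reparametrize a given path so that its events occur at the same values of $y$ as those of $\gamma$, and extend it to be constant for large $|y|$. We construct increasing diffeomorphisms $\phi_y$ of $\mathbb R$, smooth in $y$, that carry the critical values of $f_y$ to the corresponding strands of $\gamma$.

Away from the events this is clearly possible locally in $y$. Near a crossing, the affine map that matches the two strands is smooth in $y$ and increasing. The same holds at a cusp, where both fronts have the form $a(y)\pm b(y)|y-y_0|^{3/2}$ with $a,b$ smooth and $b>0$. Extend these maps so that they match the other strands and are translations near $\pm\infty$. Then patch them by a partition of unity in $y$.

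Now $H(y,w)=\phi_y(f_y(w))$, with output $y$, is regular and has the required front. Hence it has the required characteristic. It is coercive because $\min_wH\ge\frac12\kappa y^2-\text{const}$, while $H\to\infty$ with $|w|$ locally uniformly in $y$. ∎

In such a path the Morse index of a strand is $\mu$. Indeed, both vanish at the left end and change in the same way at the cusps.

We write $f^c=\{f\le c\}$, and $\mathrm H_*$ denotes integral homology. Levels may depend on $y$. As long as no strand meets a level $c$, the sets $f_y^c$ move by an isotopy. Their homology groups are then identified, compatibly with inclusions, and each strand below $c$ stays in one component. The same applies to a single component as long as no critical point reaches its boundary.

### B. Encoding the equation

The next lemma is an integral version of von Staudt's constructions; compare [18].

**Lemma 4.3.** *From a polynomial equation one can compute an integer $N>4$, not divisible by $3$, and a family $\mathcal S$ of two- and three-element subsets $S\subset\{1,\dots,N\}$ with $\min S\le N-3$, such that the following holds. The equation has an integer solution if and only if there are $v_1,\dots,v_N\in\mathbb Z^3$ for which*

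(a) *any three consecutive vectors form a basis of $\mathbb Z^3$;*

(b) *the vectors $v_j$, $j\in S$, are linearly dependent for each $S\in\mathcal S$.*

*If such vectors exist, they can be chosen so that in addition*

(c) *$v_{N-3+i}=v_i$ for $i=1,2,3$, and for each $S\in\mathcal S$ the vector $v_{\min S}$ is an integer combination of the other $v_j$, $j\in S$.*

*Proof.* With auxiliary unknowns, the equation becomes a system in $x_0,\dots,x_L$ consisting of $x_0=0$, $x_1=1$, and equations of the forms $x_i+x_j=x_k$ and $x_ix_j=x_k$. Introduce letters $\mathsf A,\mathsf B,\mathsf D,\mathsf G$ and $\mathsf P_{ik}$ for $0\le i,k\le L$. Write $\mathsf O=\mathsf P_{00}$.

Form a word $W$ as follows. Start with $\mathsf{ABO}$. Then append each of the blocks
$$
\mathsf{DBO},\qquad\mathsf{ADO},\qquad\mathsf P_{10}\mathsf{BO},\qquad\mathsf{AB}\mathsf P_{ik}\quad(\text{all }i,k),
$$
following each by $\mathsf{ABO}$. Let $N$ be the length of the word $WW\mathsf{GABO}$, so that $N\equiv1\pmod 3$.

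The family $\mathcal S$ contains all pairs of positions that carry the same letter. It also contains one triple of positions for each of
$$
(\mathsf D;\mathsf A,\mathsf B),\quad(\mathsf P_{ii};\mathsf O,\mathsf D),\quad(\mathsf P_{ik};\mathsf P_{ii},\mathsf B),\quad(\mathsf P_{ik};\mathsf P_{kk},\mathsf A), \tag{8}
$$
$$
(\mathsf P_{ik};\mathsf P_{0j},\mathsf D)\ \text{ for each equation }x_i+x_j=x_k,\qquad(\mathsf P_{ik};\mathsf O,\mathsf P_{1j})\ \text{ for each equation }x_ix_j=x_k. \tag{9}
$$
The first letter of a triple is taken in the first copy of $W$, and the other two in the second copy.

Given a solution, set
$$
\mathsf A=(1,0,0),\quad\mathsf B=(0,1,0),\quad\mathsf D=(1,1,0),\quad\mathsf G=(1,1,1),\quad\mathsf P_{ik}=(x_i,x_k,1).
$$
Adjacent blocks in $WW$ differ in at most one place, so any three consecutive letters there are the letters of one block. Properties (a)–(c) now follow by direct substitution.

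Conversely, assume (a) and (b). All the vectors are primitive, so equal letters carry equal vectors up to sign. Use $\mathsf A,\mathsf B,\mathsf O$ as a basis. By (a) and the first triple in (8), the signs can be chosen so that every $\mathsf P_{ik}$ has third coordinate $1$, the first coordinate of $\mathsf P_{10}$ is $1$, and $\mathsf D=(1,1,0)$. The other triples in (8) give $\mathsf P_{ik}=(x_i,x_k,1)$ for integers $x_i$ with $x_0=0$ and $x_1=1$. The triples (9) give the remaining equations. ∎

### C. The diagram

In a *standard position* the strands are, from bottom to top:

| strands | index |
|---|---|
| minima $m_0<\dots<m_N$ | 0 |
| $e_j$ for $j$ in a set $I\subset\{1,\dots,N\}$, in increasing order | 2 |
| *level $c_1$* | |
| saddles $s_1,\dots,s_N$, in some order | 1 |
| $\lvert I\rvert-3$ strands $r_j$ | 3 |
| *level $c_2$* | |
| $t_3<t_2<t_1$ | 3 |

In the pieces below, strands move one at a time, in increasing order of subscripts unless stated otherwise.

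- A *lock* for $j$. First $m_j$ and then $e_j$ descend until they are the two lowest strands. Then they return.
- An *excursion* for a set $S\subset I$ and a strand $r$ has three steps.
  1. Each $s_j$, $j\in S$, descends to the bottom of the saddles.
  2. The strand $r$ descends to just above these $|S|$ saddles. Let $c$ be a level between $r$ and the other saddles.
  3. For each $i\notin S\cup\{0\}$, first $e_i$ (if present) and then $m_i$ rise to just below $c$, with $m_i$ staying below $e_i$.
- A *test* for $(S,r)$. This is the excursion followed by its reverse.
- A *deletion* for $(S,r,j)$, where $|S|=4$ and $j\in S$. After the excursion, $e_j$ rises to just below $r$ and dies with it. Then the strands raised in step 3 return to their places.

Start from the standard position with $I=\{1,\dots,N\}$, $s_1<\dots<s_N$ and $r_{N-3}<\dots<r_1$. Call it the *center*. Put $S_j=\{j,\dots,j+3\}$.

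To the left of the center, read from right to left, the diagram consists of:

- (L1) the deletions for $(S_j,r_j,j+3)$, for $j=N-3,\dots,1$;
- (L2) the descent of $s_N,\dots,s_1$, in this order, each to just above the minima;
- (L3) the deaths of $(e_i,t_i)$, for $i=3,2,1$;
- (L4) for $j=1,\dots,N$, the rise of $m_j$ to the top of the minima and its death with $s_j$.

To the right of the center it consists of:

- (R1) the locks for all $j$, and the tests for $(S,r_{\min S})$, $S\in\mathcal S$;
- (R2) a reversal of the order of the $r_j$, and then the deletions for $(S_j,r_j,j)$, for $j=1,\dots,N-3$;
- (R3) the descent of the saddles as in (L2), and the deaths of $(e_N,t_3)$ and $(e_{N-1},t_2)$;
- (R4) the birth of a pair $s'<e'$ of indices $1,2$ between $s_N$ and $e_{N-2}$, the crossing of $s'$ with $s_N$, the crossing of $e'$ with $e_{N-2}$, and the deaths of $(s_N,e_{N-2})$ and $(e',t_1)$;
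- (R5) for $j=1,\dots,N$, the rise of $m_{j-1}$ to the top of the minima and its death with $s_j$, where $s'$ now takes the place of $s_N$.

The last two items make the curve connected. Following it from the left end, we traverse
$$
m_0,\ s_1,\ m_1,\ \dots,\ s_{N-1},\ m_{N-1},\ s',\ e',\ t_1,\ e_1 .
$$
From $e_j$ with $j\ne N-2$ we pass along a strand of index $3$ to $e_{j+3}$, with subscripts modulo $N$. As $3\nmid N$, we visit every $e_j$, the last being $e_{N-2}$. We then leave along $s_N$ and $m_N$.

All strands have been used. The stated indices agree with the cusps, so $0\le\mu\le3$.

### D. A realization gives a solution

Consider any path with this diagram, on any $\mathbb R^d$. No strand meets $c_2$ during (L1), (R1) and (R2). Throughout these stages we therefore have a fixed group
$$
\Lambda=\mathrm H_2(f^{c_2})\cong\mathrm H_3(\mathbb R^d,f^{c_2})\cong\mathbb Z^3 .
$$

In a standard position there are no saddles below $c_1$. So $f^{c_1}$ has one component $X_j$ for each minimum $m_j$. We call these components *wells*. Call $f$ *locked* if $e_j\in X_j$ for all $j\in I$. Then $X_j\simeq S^2$ for $j\in I$, and its fundamental class defines a vector $v_j\in\Lambda$, up to sign.

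**Lemma 4.4.** *Suppose that $f$ is locked at the start of a test or a deletion. Then it is locked at the end, and the surviving vectors are unchanged up to sign. Moreover:*

1. *in a test, the vectors $v_j$, $j\in S$, are linearly dependent;*
2. *in a deletion, $v_j$ is an integer combination of the $v_i$, $i\in S\setminus\{j\}$.*

*Proof.* During steps 1 and 2, and their reverses, no strand meets $c_1$. From the start of step 3 until the raised strands have returned, no strand meets $c$.

Let $i\notin S\cup\{0\}$. At the end of step 3, every saddle below $c$ is lower than $m_i$. So the component $Y_i$ of $f^c$ that contains $m_i$ contains no other minimum. It follows that $Y_i$ contains neither a saddle nor $r$, since these are lower than $m_i$.

At the start of step 3 we therefore have $Y_i\cap f^{c_1}=X_i$. Thus the only critical points in $Y_i$ are $m_i$ and, if present, $e_i$. Hence $X_i\subset Y_i$ is a homotopy equivalence both before the rise and after the return. This proves the first assertion for $i\notin S$.

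Let $Y=f^c\setminus\bigcup_iY_i$. Its critical points are $m_0$, $r$, and $m_j,e_j,s_j$ for $j\in S$. In a test none of these meets $c_1$. In a deletion only $e_j$ does, and at that moment it lies in the component of $m_j$ in a slightly higher sublevel set. So the other wells in $Y$ move by isotopies. This proves the first assertion for the remaining subscripts.

There are no critical points of index $4$. Hence $\mathrm H_4(\mathbb R^d,f^c)=0$, and so $\mathrm H_3(Y)=0$. The boundary of $r$ in the Morse complex of $Y$ is therefore nonzero, and $\mathrm H_2(Y)$ has rank at most $|S|-1$. Since the $v_j$, $j\in S$, come from $\mathrm H_2(Y)$, statement 1 follows.

After the death in a deletion, $Y$ is obtained by attaching $1$-handles to two discs and the three wells $X_i$, $i\in S\setminus\{j\}$. The classes of these three wells thus generate $\mathrm H_2(Y)$. This group has not changed, and its image in $\Lambda$ contains $v_j$. This gives statement 2. ∎

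When $m_j$ and $e_j$ are the two lowest critical points, they lie in the same well. Since no strand meets $c_1$ during the locks, the function at the center is locked. This defines $v_1,\dots,v_N\in\Lambda$. The tests give property (b) of Lemma 4.3.

Next apply Lemma 4.4 to (L1), in the direction of decreasing $y$. At the end of (L1), the set $f^{c_2}$ consists of wells and $1$-handles, and $I=\{1,2,3\}$. Hence $v_1,v_2,v_3$ generate $\Lambda$. By (R2),
$$
v_j\in\mathbb Zv_{j+1}+\mathbb Zv_{j+2}+\mathbb Zv_{j+3},\qquad j=1,\dots,N-3 .
$$
By induction, any three consecutive vectors generate $\Lambda\cong\mathbb Z^3$. This is property (a). With Lemmas 4.2 and 4.3, this proves part 2 of Theorem 4.1.

### E. A solution gives a realization

We work with coercive Morse functions on $\mathbb R^8$ that have finitely many critical points, all of index at most $3$.

Two kinds of path are elementary. A pair of critical points can be *born* near any nonempty regular level. The critical values in one component of $f^c$ can be *shifted*, keeping their mutual order, by composing $f$ on that component with increasing functions that equal the identity near $c$. We also need two standard consequences of handle theory.

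**Lemma 4.5.**

1. (Lowering) *Let $q$ be a critical point of index $\lambda\ge1$, and let $a<f(q)$ be a regular value. Suppose that $g:S^{\lambda-1}\to f^a$ is homotopic in $\{f<f(q)\}$ to the attaching map of $q$. Then a path lowers $q$ to just above $a$, with new attaching map homotopic to $g$. It fixes the other critical values, and it only decreases $f$.*
2. (Cancellation) *Suppose that the only critical points between regular levels $a<b$ are one of index $\lambda$ and a higher one of index $\lambda+1$, and that $\mathrm H_*(f^b,f^a)=0$. If $\lambda\ge1$, suppose also that $f^a$ is connected and simply connected. Then a path makes the two points die.*

*In both cases $f$ is unchanged outside a small neighborhood of the range of levels involved.*

*Proof.* A regular sublevel set is obtained from its boundary by attaching cells of dimension at least $5$. So the two have the same components and the same homotopy groups up to degree $3$.

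For part 1, push $g$ into the level $a$. By general position it is an embedding that misses the descending manifolds of the higher critical points. Flow it up to a level just below $q$. There it is homotopic to the descending sphere of $q$. The two spheres have dimension at most $2$ in a manifold of dimension $7$, so they are isotopic. By [19, Lemma 4.7], the gradient-like field can be changed so that they coincide. The descending disc of $q$ now reaches the level $a$, and $f$ can be lowered in a neighborhood of this disc [20, Lemma 2.1].

For part 2 it suffices to arrange a single transversal connecting trajectory; see [19, Thm. 5.4], and [17] for the corresponding path. For $\lambda=0$ this is automatic. For $\lambda=1$ the intermediate level has fundamental group $\mathbb Z$, generated by the descending circle. That circle is therefore isotopic to one that meets the ascending sphere once. For $\lambda=2$ the Whitney trick applies [19, Thm. 6.4]. ∎

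*The function at the center.* Let $v_1,\dots,v_N$ satisfy (a)–(c), and let $\epsilon_1,\dots,\epsilon_N$ be the standard basis of $\mathbb Z^N$. Let $\rho_j\in\mathbb Z^N$ be the relation among $v_j,\dots,v_{j+3}$ that has coefficient $1$ at $j$. By (a), its coefficient at $j+3$ is $\pm1$. The $\rho_j$ form a basis of the lattice of all relations. Together with $\epsilon_1,\epsilon_2,\epsilon_3$ they form a basis of $\mathbb Z^N$.

Take a disc $X_0=D^8$ and $N$ copies $X_j$ of $S^2\times D^6$. Join each $X_j$ to $X_0$ by a $1$-handle $s_j$. The result is parallelizable, and its boundary is simply connected with $\pi_2=\mathbb Z^N$. So the classes $\rho_j$ and $\epsilon_1,\epsilon_2,\epsilon_3$ are represented by disjoint embedded spheres with trivial normal bundles. Attach $3$-handles $r_j$ and $t_1,t_2,t_3$ along them.

The resulting manifold is contractible and has simply connected boundary. It is therefore diffeomorphic to $D^8$ [19, §9]. Adding an open collar, we obtain a locked function on $\mathbb R^8$ in the center position. It satisfies
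$$
m_j\text{ and }m_0\text{ lie in the same component of }\{f\le f(s_j)\},\qquad j=1,\dots,N. \tag{10}
$$

There are $N+1$ minima and $N$ saddles, so each saddle joins two different components. Hence all components of all regular sublevel sets are simply connected. By the Hurewicz theorem, homotopy of $2$-spheres in such a component is the same as homology.

By (10), the saddle $s_j$ joins the components of $m_j$ and $m_0$. Whenever we lower $s_j$, we let $g$ consist of a point near $m_j$ and a point near $m_0$. This is allowed by Lemma 4.5, and it preserves (10).

*Locks and tests.* A lock is a shift. Step 1 of an excursion is a lowering of saddles. Step 3 is a shift, since by (10) the wells concerned lie in separate components of $f^c$.

For step 2 of a test, let $\alpha=\min S$. By (c) there is a relation $\rho$, supported on $S$, with coefficient $1$ at $\alpha$. Then $\rho-\rho_\alpha$ is an integer combination of the $\rho_j$ with $j>\alpha$. The corresponding handles lie below $r_\alpha$. So $\rho$ represents the attaching class of $r_\alpha$ in $\{f<f(r_\alpha)\}$. It is also represented by a sphere in the sublevel set just above the saddles $s_j$, $j\in S$. Lemma 4.5 lowers $r_\alpha$ as required.

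For the second half of a lock or a test, we run the same path backwards. Thus (R1) ends at the original function. The $r_j$ can then be reordered, because their attaching spheres are disjoint.

*Deletions.* In (L1) and (R2) the strand $r_j$ that is used is always the lowest remaining one. All changes take place below the next strand of index $3$. The higher sublevel sets are therefore unchanged. By the proof of Lemma 4.4, so are the classes of the surviving wells in them. Hence $r_j$ still has attaching class $\rho_j$ when its turn comes, and the excursion for $S_j$ is carried out as above.

Let $e_l$, with $l=j$ or $l=j+3$, be the strand to be deleted. Shift it to just below the four low saddles, and then lower these saddles past it. The sublevel set just below $e_l$ is connected and simply connected. Its second homology is generated by the other three wells. The coefficient of $\rho_j$ at $l$ is $\pm1$, so Lemma 4.5 cancels $e_l$ with $r_j$. Finally shift the raised wells back. Property (10) still holds.

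*The two ends.* At either end, by (c), the three remaining spherical wells represent $v_1,v_2,v_3$, in this order. Lower the saddles as prescribed. Consider the sublevel set just below the $i$-th remaining strand of index $2$, and the sublevel set just above $t_i$. Both are connected and simply connected. Their reduced homology lies in degree $2$, with basis $v_1,\dots,v_{i-1}$. So the inclusion is a homology isomorphism, and the deaths in (L3) and (R3) are possible. Stage (L4) follows from (10) by shifts and cancellations.

In (R4), the set $\{f<f(e_{N-2})\}$ is contractible. Create $s'$ and $e'$. Lower $s'$ to just below $s_N$, so that it joins $m_N$ to $m_0$. The sublevel set just above $s'$ is then contractible, and the one just above $s_N$ is homotopy equivalent to a circle. Lower $e_{N-2}$ to just above $s_N$, attaching it along this circle. The sublevel set just above it is again contractible. Lemma 4.5 now cancels $(s_N,e_{N-2})$, and then $(e',t_1)$.

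Property (10) holds with $s'$ in place of $s_N$. At the $j$-th step of (R5), the lowest saddle therefore joins the components of $m_{j-1}$ and $m_j$. A shift and a cancellation complete that step.

We have constructed a path on $\mathbb R^8$ with the prescribed diagram. Lemma 4.2 gives a realization with nine states. This completes the proof of Theorem 4.1. ∎

## V. Conclusions and outlook

The steady-state realization problem has been studied for coercive regular IOHD systems with one input, and for connected characteristics that are linear at infinity and have nondegenerate folds.

For a simple characteristic, the tangent angle decides realizability and gives the minimal order, and a chain of springs suffices. Under the assumptions of Theorem 3.1, such characteristics also fix the energy barriers of networks. Once different steady states may share the same input and output, realizability is undecidable. This contrasts with the finite test of [8], [9] for energies that are not bounded below.

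Two questions remain open. One is the extension of Theorem 2.1 to several inputs, where the characteristic is a Lagrangian submanifold. The other is whether realizability is decidable for curves with $\mu\le1$ or $\mu\le2$, since the construction of Section IV uses $\mu=3$.

## References

[1] A.J. van der Schaft, "Interconnections of input-output Hamiltonian systems with dissipation", 55th *IEEE Conference on Decision and Control*, 2016; arXiv:1603.04019.

[2] A. Lanzon, I.R. Petersen, "Stability robustness of a feedback interconnection of systems with negative imaginary frequency response", *IEEE Trans. Automatic Control*, 53(4), 1042–1046, 2008.

[3] D. Angeli, "Systems with counterclockwise input-output dynamics", *IEEE Trans. Automatic Control*, 51(7), 1130–1143, 2006.

[4] D. Angeli, "Multistability in systems with counterclockwise input-output dynamics", *IEEE Trans. Automatic Control*, 52(4), 596–609, 2007.

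[5] P. Ducarme, B. Weber, M. van Hecke, J.T.B. Overvelde, "Exotic mechanical properties enabled by countersnapping instabilities", *Proc. Natl. Acad. Sci. USA*, 122, 2025.

[6] J.H. Maddocks, "Stability and folds", *Arch. Rational Mech. Anal.*, 99, 301–328, 1987.

[7] J.-C. Sikorav, "Problèmes d'intersections et de points fixes en géométrie hamiltonienne", *Comment. Math. Helv.*, 62, 62–73, 1987.

[8] Yu.V. Chekanov, P.E. Pushkar, "Combinatorics of fronts of Legendrian links and the Arnol'd 4-conjectures", *Russian Math. Surveys*, 60, 95–149, 2005.

[9] D. Fuchs, D. Rutherford, "Generating families and Legendrian contact homology in the standard contact space", *J. Topology*, 4, 190–226, 2011.

[10] S. Courte, V. Shende, "A topological classification of generating functions", arXiv:2606.00687, 2026.

[11] B. Fiedler, C. Rocha, "Realization of meander permutations by boundary value problems", *J. Differential Equations*, 156, 282–308, 1999.

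[12] C. Viterbo, "Symplectic topology as the geometry of generating functions", *Math. Ann.*, 292, 685–710, 1992.

[13] D. Théret, "A complete proof of Viterbo's uniqueness theorem on generating functions", *Topology Appl.*, 96, 249–266, 1999.

[14] S. Guillermou, M. Kashiwara, P. Schapira, "Sheaf quantization of Hamiltonian isotopies and applications to nondisplaceability problems", *Duke Math. J.*, 161, 201–245, 2012; arXiv:1005.1517.

[15] S. Guillermou, *Sheaves and Symplectic Geometry of Cotangent Bundles*, Astérisque 440, 2023.

[16] Yu.V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, 1993.

[17] J. Cerf, "La stratification naturelle des espaces de fonctions différentiables réelles et le théorème de la pseudo-isotopie", *Publ. Math. IHÉS*, 39, 5–173, 1970.

[18] B. Sturmfels, "On the decidability of Diophantine problems in combinatorial geometry", *Bull. Amer. Math. Soc.*, 17, 121–124, 1987.

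[19] J. Milnor, *Lectures on the h-Cobordism Theorem*, Princeton University Press, 1965.

[20] F. Laudenbach, "A proof of Reidemeister-Singer's theorem by Cerf's methods", *Ann. Fac. Sci. Toulouse Math.*, 23, 197–221, 2014; arXiv:1202.1130.
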